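# Monte Carlo Grid Safe Sets: Sharp Error Rates for Planar Systems with a Circulating Boundary

Claude

*Autonomous unpublished manuscript*

**Abstract.** Monte Carlo grid dynamic programming enforces a probabilistic constraint by repeatedly deleting particles that have no admissible input. We determine how accurately this loop recovers the exact safe set for a class of smooth planar input-affine systems whose step and bounded noise have small size $\sigma$. The limiting boundary must be a smooth repelling closed curve, every transition must advance along it, and the input must act across it. With $N\ge C\sigma^{-2}\log(1/\sigma)$ particles from a fixed density bounded above and below, the root mean square error of the boundary is
$$O\big((N\sigma^2)^{-1}+(N\sigma)^{-1/2}\big).$$
This is of smaller order than the error $(N\sigma^2)^{-1/2}$ of the probability estimates that the loop uses. The second term is necessary for every system in the class once $N\ge C\sigma^{-3}$, and an explicit example attains the whole bound. When the input of that example is made tangent to the boundary, the error is at least of order $(N\sigma^2)^{-1/2}$.

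## I. Introduction

A constrained stochastic controller must know from which states its constraints can be maintained. Ramadan, Al-Tawaha, Shouman, Atallah and Jin [1] compute these states on a random grid. They extend Rust's self-approximating method [2] to general sampling densities, estimate violation probabilities by importance sampling, and delete infeasible particles. Their convergence statement for constraints covers one probability of one fixed set. Each deletion changes that set, however, and errors can accumulate over many deletions.

For value functions without this loop, rates of order $N^{-1/2}$ are known [2]–[4], and Bray [5] delimits the models on which Rust's guarantee avoids the curse of dimensionality. The set targeted by the loop is a controlled version of the sets "invariant with probability $p$" of [6]. Grid error bounds for a related multi-step notion appear in [7]. The loop also resembles bootstrap percolation [8] and thresholding schemes on random point clouds, whose uniform convergence is proved in [9] by controlling each local estimate. We know of no earlier sharp rate for the loop of [1].

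This paper shows that the local Monte Carlo error need not limit the loop, and identifies what does. In the plane, with noise of size $\sigma$, each estimate uses about $n=N\sigma^2$ particles. Under Assumption 1 below, and for $n\ge C\log(1/\sigma)$, the error of the computed boundary is at most of order
$$\delta=\frac1n+\sqrt{\frac{\sigma}{n}}.$$
The first term is a second-order bias. The second is the Monte Carlo error of all the roughly $N\sigma$ particles near the boundary taken together. Proposition 1 gives this upper bound. Propositions 2 and 3 show that it cannot be improved on the class, and that it fails without transversality of the input.

The proof rewrites the loop as a recursion running backward along the boundary, in which the first-order errors form a martingale integral. Three ideas are borrowed. Sampling errors average out along trajectories in tabular problems [10]. A sampled optimum typically has bias $1/n$ when the optimizer is unique and $n^{-1/2}$ under ties [11, Ch. 5]. Renewal equations lose memory by coupling [12]. The additional difficulty here is that the set being integrated is built from the same particles.

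## II. Probabilistic Constraints

Consider the planar system
$$x_{k+1}=f_\sigma(x_k,u_k)+\sigma w_k,\qquad u_k\in\mathbb U,$$
where the $w_k$ are i.i.d. with density $\mathcal W$. The map $f_\sigma(x,u)$ is smooth in $(x,u,\sigma)$, and
$$f_\sigma(x,u)=x+\sigma b(x,u)+O(\sigma^2),\qquad b(x,u)=b_0(x)+B(x)u.$$
Euler steps and sampled flows both have this form. Fix a violation level $\epsilon\in(0,1)$. For $\nu\neq0$, define $z(\nu)$ by $\Pr(\nu\cdot w>z(\nu))=\epsilon$.

**Assumption 1.**

1. The state space $\mathbb X$ is compact, and the sampling density $\mathcal X$ lies between two positive constants on it. The density $\mathcal W$ is smooth on $\mathbb R^2$ and positive exactly on the open unit disc. The set $\mathbb U$ is the closed unit ball or the unit sphere of $\mathbb R^{r_u}$.
2. *(Repelling boundary.)* The constraint set is $\mathbb S=\{h\le h_1\}\subset\operatorname{int}\mathbb X$, with $h$ smooth, $h_1>0$, and $\nabla h\ne0$ on $\{0\le h\le h_1\}$. The set $\Gamma=\{h=0\}$ is a simple closed curve. The function
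$$H(x)=\min_{u\in\mathbb U}\nabla h(x)\cdot b(x,u)+z(\nabla h(x))$$
is positive on $\{0<h\le h_1\}$. On $\Gamma$, it satisfies $H=0$ and $\nabla H\cdot\nabla h>0$.
3. *(Circulation.)* A continuous unit tangent $\tau$ of $\Gamma$ satisfies $\tau\cdot b(x,u)>1$ for all $x\in\Gamma$ and $u\in\mathbb U$.
4. *(Transversality.)* $B^{T}\nabla h\neq0$ on $\Gamma$.

**Remark 1.** Let $\mathcal W$ be radial, let $z$ be the common value of $z(\nu)$ on unit vectors, and let $x^\perp$ be $x$ rotated by a right angle. The unstable linear system $b=(1-z)x+3x^\perp+u$, with $|u|\le1$, satisfies items 2–4 with $h=(|x|^2-1)/2$. The finite input set $\{-1,1\}$ is also allowed by item 1.

The deletion loop of [1, Sec. IV], run until it stops, is as follows.

> **Algorithm 1: Particle deletion**
>
> 1. Draw $\xi^1,\dots,\xi^N$ independently from $\mathcal X$, and set $\mathbb I=\{j:\xi^j\notin\mathbb S\}$.
> 2. Let the weights $c^j(x,u)$ sum to one and be proportional to $\mathcal W\big((\xi^j-f_\sigma(x,u))/\sigma\big)/\mathcal X(\xi^j)$. Call $u$ admissible at $x$ if the weights are defined and $\sum_{j\in\mathbb I}c^j(x,u)\le\epsilon$.
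> 3. While some $\xi^l$ with $l\notin\mathbb I$ has no admissible input, add $l$ to $\mathbb I$.
> 4. Return the set $K^N$ of all $x\in\mathbb S$ that have an admissible input.

The forward invariance constraint of [1] holds automatically on $\mathbb S$ for small $\sigma$.

By monotonicity, $K^N$ is the largest $A\subset\mathbb S$ in which every point has an input with $\sum_{\xi^j\notin A}c^j(x,u)\le\epsilon$. Its exact counterpart $K$ is the largest closed $A\subset\mathbb S$ in which every point has an input with $\Pr(x_{k+1}\notin A\mid x,u)\le\epsilon$. By compactness, $K$ is the intersection of the exact deletion iterates. A point of $\mathbb S$ belongs to either set exactly when it passes the corresponding test relative to that set.

We measure the error by the depth of the worst misclassified state:
$$\mathcal E_N=\sup\{\operatorname{dist}(x,\partial K):x\in K^N\triangle K\}.$$
Positive constants $c,C$ may change between lines. They depend on the fixed problem data, but not on $\sigma$ or $N$. Throughout,
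$$\sigma\le\sigma_0,\qquad n=N\sigma^2\ge C_0\log(1/\sigma),\tag{1}$$
where $\sigma_0$ is sufficiently small and $C_0$ is sufficiently large. The notation $o(1)$ refers to $\sigma\to0$.

**Remark 2.** It suffices to work with a Poisson sample of intensity $N\mathcal X$. Only the particles in a fixed neighborhood of $\mathbb S$, of probability $p\in(0,1)$, affect $K^N$. Given their number $j$, the two sampling models agree. The likelihood ratio of the fixed-size model to the Poisson model is
$$\Pr\big(\mathrm{Poi}(N(1-p))=N-j\big)\big/\Pr\big(\mathrm{Poi}(N)=N\big).$$
By Stirling's formula, this is at most $C$. For large $N$, it is at least $c_\lambda$ when $|j-Np|\le\lambda\sqrt N$. Moment upper bounds therefore transfer. So do constant lower bounds on probabilities, by taking $\lambda$ large. All proofs use the Poisson model.

We first locate both boundaries roughly.

**Lemma 1.** *Fix a small $t>0$. For small enough $\sigma$, we have $\{h\le-t\}\subset K\subset\{h\le t\}$. Except with probability $C_t\sigma^{-2}e^{-c_tn}$, the same holds for $K^N$, and all weights on $\mathbb S\times\mathbb U$ are defined.*

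*Proof.* Cover a neighborhood of $\mathbb S$ by a grid of squares of side $\alpha\sigma$, for a small constant $\alpha$. By Bernstein's inequality, outside an event of the stated probability, the sum of $1/(N\mathcal X(\xi^j))$ over each square is within a factor $1\pm\alpha$ of its area. The weights are then defined, and
$$\sum_{h(\xi^j)>t'}c^j(x,u)=\Pr\big(h(x)+\sigma\nabla h\cdot(b+w)>t'\big)+O(\alpha)+o(1),$$
uniformly in $x$, $u$ and $t'\in[-t,h_1]$.

Choose $\alpha$ small in terms of $t$. Since $H<0$ near $\{h=-t\}$, every point of $\{h\le-t\}$ passes the test relative to that set. This gives the inner inclusion. If $t'=\max_{K^N}h\ge t$, then $H\ge c_t$ at a maximizer. Every input fails there, a contradiction. The proof for $K$ is the same without sampling error. ∎

## III. Boundary Recursion

Near $\Gamma$, let $\varsigma(x)$ be the arclength of the nearest point of $\Gamma$, increasing along $\tau$. Let $\Xi$ be the inverse of the chart $(\varsigma,h)$. We use the coordinates
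$$(s,y)=(\varsigma,h)/\sigma.$$
The coordinate $s$ has period $\Lambda=|\Gamma|/\sigma$, and we lift it to $\mathbb R$.

By circulation, there are constants $t_1,c_0,R>0$ such that every transition from the collar $\{|h|\le t_1\}$ increases $s$ by an amount in $[c_0,R]$ and changes $y$ by at most $R-1$.

Write $p=(\varsigma,t,\sigma)=(\sigma s,\sigma y,\sigma)$. The transition density from $(s,y+d)$ to $(s+v,y+e)$ is
$$k_p(d,u;v,e)=\mathcal W\!\left(\frac{\Xi(\varsigma+\sigma v,t+\sigma e)-f_\sigma(\Xi(\varsigma,t+\sigma d),u)}{\sigma}\right)\big|\det D\Xi(\varsigma+\sigma v,t+\sigma e)\big|.$$
It extends smoothly to $\sigma=0$. For $g\in L^\infty[c_0,R]$, put
$$F_p(d,u;g)=\iint k_p(d,u;v,e)\big(1_{\{e>g(v)\}}-\epsilon\big)\,dv\,de.$$
This is the excess violation probability when the boundary ahead is the graph of $g$. It is smooth in all arguments, including $g$. We represent sampling error by an added function $Z(d,u)$, measured in the $C^4$ norm on $\{|d|\le R,\ |u|\le1\}$.

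**Lemma 2.** *For small $|t|,\sigma,\|g\|,\|Z\|$, there is a function $\Theta(p;g,Z)$ with bounded derivatives up to order three such that, for $|d|\le R$,*
$$\min_{u\in\mathbb U}\{F_p(d,u;g)+Z(d,u)\}\le0\iff d\le\Theta(p;g,Z).$$
*It satisfies $\Theta(\varsigma,t,0;0,0)=-H(\Xi(\varsigma,t))$. At $Z=0$, let $d^*=\Theta$, let $u^*$ be the minimizer, and let $\kappa=\partial_dF_p(d^*,u^*;g)$. Then $c\le\kappa\le C$, and*
$$D_Z\Theta[Z]=-Z(d^*,u^*)/\kappa,\qquad D_g\Theta[\psi]=\int J\psi,$$
*where $J(v)=k_p(d^*,u^*;v,g(v))/\kappa\ge0$. Moreover,*
$$\int J=1+\sigma\,\partial_t\Theta\in[1-C\sigma,\,1-c\sigma].\tag{2}$$

*Proof.* When $\sigma=0$ and $g=0$,
$$F_p=\Psi\big(d+\nabla h\cdot b+z(\nabla h)\big),$$
where $\Psi$ is smooth and nondecreasing, $\Psi(0)=0$ and $\Psi'(0)>0$. The threshold is therefore $-H$.

By transversality, $u\mapsto\nabla h\cdot b$ has a unique minimizer. It lies on the unit sphere and is nondegenerate there, or isolated if $r_u=1$. For small $d$, these properties persist for $F_p+Z$. The implicit function theorem, applied first to $u$ and then to $d$, gives $\Theta$ and its derivatives. For $d$ away from zero, the minimum has the sign of $d$. Compactness of $\Gamma$ makes all bounds uniform.

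Changing the reference height does not move the threshold, so
$$\Theta(\varsigma,t+\sigma\lambda,\sigma;g-\lambda,0)+\lambda=\Theta(\varsigma,t,\sigma;g,0).$$
Differentiation in $\lambda$ gives the equality in (2). The bounds follow from $\nabla H\cdot\nabla h>0$ and continuity. ∎

Let $\bar\phi$ be a reference function, initially zero and later the exact boundary. A *sweep from level $t$* is defined by $\phi=\bar\phi+t/\sigma$ on $[0,R]$ and, for $s<0$, by
$$\phi(s)=\phi(s+R)+\Theta\big(\sigma s,\sigma\phi(s+R),\sigma;\ \phi(s+\cdot)-\phi(s+R),\ Z_s\big).\tag{3}$$
The right side uses $\phi$ only on $[s+c_0,s+R]$, so the recursion is explicit. A sweep is *exact* if every $Z_s$ is zero.

Exact sweeps obey a comparison principle in the collar. If $K\subset\{y\le\phi(s)\}$ over $[0,R]$, then this inclusion holds along the whole sweep. The same is true of the reverse inclusion. Both follow by induction in steps of $c_0$, using Lemma 2 and monotonicity of the test in the set. Points with $|d|>R$ have all their successors on one side of the graph.

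Put $\psi=\phi-\bar\phi$, and let $\omega_s$ be the oscillation of $\psi$ on $[s+c_0,s+R]$. Suppose that $\bar\phi$ solves the exact recursion. Taylor's formula and the equality in (2) give
$$\psi(s)=\int J_s(v)\psi(s+v)\,dv+q(s),\qquad q(s)=-\eta_s+r_s,\tag{4}$$
$$\eta_s=Z_s(d_s^*,u_s^*)/\kappa_s,\qquad |r_s|\le C\big(\sigma^2\psi(s+R)^2+\omega_s^2+\|Z_s\|^2\big).\tag{5}$$
The coefficients $J_s,d_s^*,u_s^*,\kappa_s$ are evaluated at $\bar\phi$ and are deterministic. For $\bar\phi=0$, the same formulas hold with an additional $O(\sigma)$ in $q$.

Let $J^0_\varsigma$ be the kernel of Lemma 2 at $t=\sigma=0$ and $g=0$. These kernels form a continuous family of continuous probability densities.

**Lemma 3.** *Suppose that the kernels $J_s\ge0$ are supported in $[c_0,R]$, obey the mass bounds in (2), and are uniformly close enough to $J^0_{\sigma s}$. For any locally bounded $q$, the solution of the linear recursion in (4) with $\psi=t/\sigma$ on $[0,R]$ is*
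$$\sigma\psi(s)=t\alpha(s)+\sigma\mathcal Gq(s),\qquad \mathcal Gq(s)=q(s)+\int_s^0G(s,s')q(s')\,ds'.\tag{6}$$
*Here $0\le\alpha(s)\le e^{-c\sigma|s|}$ and $0\le G(s,s')\le Ce^{-c\sigma(s'-s)}$. Also, $G\ge c$ when $C\le s'-s\le\Lambda$. With $q=0$ on $[0,R]$, there is a constant $\gamma>0$ such that*
$$\operatorname*{osc}_{[s,s+R]}\psi\le C\sup_{s\le s'\le R}\big(e^{-\gamma(s'-s)}|q(s')|+\sigma|\psi(s')|\big).\tag{7}$$

*Proof.* Consider a walk with step density $J_s$, killed with the missing mass and stopped on reaching $[0,R]$. Then $\alpha$ is its survival probability, and $G$ is the density of its expected visits after time zero. The upper bounds follow from (2), the boundedness of $J_s$, and the range of the steps.

Over any bounded range of $s$, all $J_s$ exceed a constant on a common interval of fixed length. Repeated convolution gives a constant $R'$ such that a walk started anywhere in $[s,s+R]$ has visit density at least $c$ on $[s+R',s+R'+c_0)$, provided $s+R'\le0$. Survival over a distance $\Lambda$ has probability at least $c$, so the lower bound on $G$ follows.

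A visit to that interval is necessarily the first entrance to $[s+R',\infty)$. The entrance laws from any two points of $[s,s+R]$ therefore overlap by a constant. Hence
$$\operatorname*{osc}_{[s,s+R]}\psi\le(1-c)\operatorname*{osc}_{[s+R',s+R'+R]}\psi+C\sup_{[s,s+R'+R]}(|q|+\sigma|\psi|).$$
If $s+R'>0$, stop at $[0,R]$ instead. The first term is then absent because $\psi$ is constant there. Iteration proves (7). ∎

We next check that sweeps stay in the domain of $\Theta$, and identify the exact boundary.

**Lemma 4.** *In the collar, $K=\{y\le\bar\phi(s)\}$ for a periodic $C$-Lipschitz solution $\bar\phi$ of the exact recursion. Both $\sigma\bar\phi$ and the oscillation of $\bar\phi$ on intervals of length $R$ are $o(1)$. With this reference or with reference zero, a sweep with $\|Z_s\|\le\theta$ satisfies*
$$\sigma|\psi(s)|+\omega_s\le C_1(|t|+\theta+\sigma),\tag{8}$$
*provided $|t|+\theta+\sigma$ is small enough.*

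*Proof.* Start with reference zero, and put $\mu=|t|+\theta+\sigma$. Suppose the bounds hold on the part already constructed. On the next interval of length $c_0$, (5) gives $|q|\le C(\mu+C_1^2\mu^2)\le2C\mu$, if $C_1^2\mu\le1$. Equations (6) and (7) then give (8) with a constant independent of $C_1$. Choosing $C_1$ larger than that constant closes the induction.

Take the exact sweeps $\phi^\pm$ from levels $\pm t$. By Lemma 1 and comparison, their subgraphs enclose $K$ for all $s\le0$. By the mean value theorem, $\phi^+-\phi^-$ satisfies a homogeneous linear recursion with nonnegative kernels of mass at most $1-c\sigma$. It therefore tends to zero as $s\to-\infty$.

Since $K$ is periodic, it is the subgraph of $\bar\phi=\lim_j\phi^\pm(\cdot-j\Lambda)$. This limit solves the exact recursion. Its smallness follows from (8), because $t$ can be taken arbitrarily small as $\sigma\to0$. The minimal exact violation probability is $C$-Lipschitz in $s$ and has $y$-derivative at least $c$ near the graph. Thus $\bar\phi$ is $C$-Lipschitz. The first paragraph now applies with this reference as well. ∎

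From now on, $\bar\phi$ is the exact boundary. Let $K_t$ be the region bounded by the graph of $\bar\phi+t/\sigma$. By the Lipschitz bound, a small $\mathcal E_N$ is comparable to the infimum of the $t>0$ for which
$$K_{-t}\subset K^N\subset K_t.\tag{9}$$

## IV. Convergence Rate

In the coordinates $(s,y)$, the particles have intensity $n\rho$, where $c\le\rho\le C$. Let $\pi$ give each particle the mass $1/(n\rho)$, and let $\tilde\pi$ be $\pi$ minus Lebesgue measure.

A *sampled sweep* runs over $[-\ell,R]$, where $\ell=\lceil3\Lambda/4\rceil$. It uses
$$Z_s(d,u)=\int k_{p_s}\big(d,u;s'-s,y'-\phi(s+R)\big)\big(1_{\{y'>\phi(s')\}}-\epsilon\big)\,\tilde\pi(ds',dy'),$$
with $p_s=(\sigma s,\sigma\phi(s+R),\sigma)$. The inequality $F+Z_s\le0$ is exactly the particle test with its denominator multiplied out.

Write $\zeta_s=\|Z_s\|$, and fix a sufficiently small constant $\theta$. Whenever $\zeta_s>\theta$, we *truncate* by using zero in place of $Z_s$ in (3). Then (8) holds for every sample. On the event of Lemma 1, a sweep with no truncation obeys the comparison principle with $K^N$, by the same induction as before.

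We always define $\eta_s$ from the untruncated $Z_s$. This preserves (5), since $\zeta_s1_{\{\zeta_s>\theta\}}\le\zeta_s^2/\theta$. Only the constant multiplying $\zeta_s^2$ changes.

Let $\mathcal F_s$ be generated by the particles with first coordinate in $[s,R]$. The sweep covers less than one period, and $\phi(s)$ is $\mathcal F_{s+c_0}$-measurable. The integrand defining $Z_s$ is therefore predictable as the first coordinate decreases.

We use Bernstein's inequality for martingales [13]. A martingale started at zero, with jumps at most $a$ and predictable variation at most $V$, satisfies
$$\Pr(|M|\ge x)\le2\exp\big(-x^2/(2V+2ax)\big).$$
Consequently, if $Q$ is predictable, $|Q|\le C$ and $\iint Q^2\le V$, then $\int Q\,d\tilde\pi$ is centered and
$$\Big\|\int Q\,d\tilde\pi\Big\|_{L^j}\le C\big(\sqrt{jV/n}+j/n\big),\qquad j\ge2.\tag{10}$$
Its variance is $\mathbf E\iint Q^2/(n\rho)$.

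**Lemma 5.** *Consider a sampled sweep from a small deterministic level $t$. Put*
$$m=\sup_s\sigma|\psi(s)|,\qquad\tilde\zeta_s=\sup_{s\le s'<0}e^{-\gamma(s'-s)}\zeta_{s'}.$$
*Truncation occurs with probability at most $C\sigma^{-1}e^{-cn}$, and*
$$\|\tilde\zeta_s\|_{L^8}\le Cn^{-1/2},\qquad|r_s|\le C(m^2+\tilde\zeta_s^2).\tag{11}$$
*There is a random variable $Y\ge0$ with $\|Y\|_{L^4}\le C\delta$ such that*
$$m\le2(|t|+Y),\qquad\sup_s|\sigma\psi(s)-t\alpha(s)|\le C(t^2+Y).\tag{12}$$

*Proof.* *Local noise.* For $s\in[i,i+1]$, the functions $Z_s$ are restrictions of one smooth random field of the starting point $(s,y)$ and the input. By (8), it suffices to consider $|y-\phi(i+1+R)|\le R+1$. The center of this box is known before any particle contributing to the field is revealed.

Every derivative of the field, at a fixed offset from that center, satisfies (10) with $V\le C$. Sobolev embedding and Minkowski's inequality give
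$$\Big\|\sup_{[i,i+1]}\zeta_s\Big\|_{L^j}\le C\big(\sqrt{j/n}+j/n\big).$$
Taking $j=cn$ and summing over $i$ bounds the truncation probability. Taking $j=8$ and summing the exponential weights gives the first part of (11).

*Remainder.* Let $\Omega_s=\sup_{s'\ge s}e^{-\gamma(s'-s)}\omega_{s'}$. We have $|q(s)|\le C(\zeta_s+m^2+\omega_s^2)$, with $C$ independent of $\theta$. Thus (7) gives
$$\Omega_s\le C(\tilde\zeta_s+m)+C(\sup\omega)\,\Omega_s.$$
By (8), the last term can be absorbed. Hence $\omega_s\le C(\tilde\zeta_s+m)$, and (5) completes (11).

*First-order term.* Take integers $-\ell\le i<j\le0$. The function $G(\cdot,s')$ solves the linear recursion with the bounded forcing $J_s(s'-s)$, supported in $[s'-R,s']$. Summing (7) between $i$ and $j$ gives, for $s'>j$,
$$|G(i,s')-G(j,s')|\le C\big(e^{-\gamma(s'-j)}+\sigma(j-i)\big).$$
For $s'\in[i,j]$, the difference is bounded by $C$. Its squared integral is therefore at most $C(j-i)$.

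By Fubini's theorem, $\mathcal G\eta(i)-\mathcal G\eta(j)$ is an integral of the form (10) with $V\le C(j-i)$. Its $L^4$ norm is at most $C\sqrt{(j-i)/n}$. Decomposition into dyadic increments yields
$$\Big\|\max_i|\mathcal G\eta(i)|\Big\|_{L^4}\le C\sum_{2^k\le\ell}(\ell/2^k)^{1/4}\sqrt{2^k/n}\le C(\sigma n)^{-1/2}.$$
Between integers, (7) adds at most $C\max_i\tilde\zeta_i+C\sigma\sup|\mathcal G\eta|$. The first term has $L^4$ norm at most $C\sigma^{-1/4}n^{-1/2}$, and the second is absorbed. Therefore
$$\big\|\sigma\sup|\mathcal G\eta|\big\|_{L^4}\le C\sqrt{\sigma/n}.\tag{13}$$

Finally, set $Y=\sigma\sup|\mathcal G\eta|+C\sigma\sum_{i=-\ell}^{-1}\tilde\zeta_i^2$. By (11) and (13), $\|Y\|_{L^4}\le C\delta$. Equation (6) gives $\sup|\sigma\psi-t\alpha|\le Cm^2+Y$. Since $m$ is small by (8), this implies (12). ∎

The upper bound follows by using sweeps to narrow the enclosure (9) repeatedly.

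**Proposition 1.** *Under Assumption 1 and (1),*
$$\big(\mathbf E\,\mathcal E_N^2\big)^{1/2}\le C\left(\frac1{N\sigma^2}+\frac1{\sqrt{N\sigma}}\right).$$

*Proof.* On $[-\ell,-\Lambda/4]$, we have $\alpha\le1-3c_1$ for a constant $c_1>0$. By (12), there is a constant $t_*>0$ such that, for $0<|t|\le t_*$,
$$\sigma|\psi|\le(1-c_1)|t|\quad\text{on }[-\ell,-\Lambda/4],$$
except with probability $C(\delta/t)^4$.

Use sweeps from levels $t$ and $-t$, with two origins half a period apart. Their intervals $[-\ell,-\Lambda/4]$ cover the boundary. If all four sweeps satisfy the last bound without truncation, comparison improves (9) from $t$ to $(1-c_1)t$.

Lemmas 1 and 4 give (9) at $t_*$. Apply the improvement at the deterministic levels $t_i=(1-c_1)^it_*$. For $t_i\ge\delta$, a union bound gives
$$\Pr\big(\text{(9) fails at }t_i\big)\le C\sum_{j<i}(\delta/t_j)^4+C(i+1)\sigma^{-2}e^{-cn}\le C(\delta/t_i)^4.$$
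The last step uses (1), $\delta\ge1/n$ and $i\le C\log n$. Since $\mathcal E_N$ is bounded, integrating this tail proves the claim. ∎

The second term of the bound is present in every system of the class.

**Proposition 2.** *Under Assumption 1 and (1), there is a constant $C_2$ such that $N\ge C_2\sigma^{-3}$ implies*
$$\Pr\big(\mathcal E_N\ge c(N\sigma)^{-1/2}\big)\ge c.$$

*Proof.* For any sampled sweep, write $\mathcal G\eta(-\ell)=\int Q\,d\tilde\pi$. All contributions to $Q(s',y')$ have the sign of $1_{\{y'>\phi(s')\}}-\epsilon$. The lower bound on $G$ therefore gives $\iint|Q|\ge c/\sigma$. The support of $Q$ has area at most $C/\sigma$, so $\iint Q^2\ge c/\sigma$.

Thus $M=-\sigma\mathcal G\eta(-\ell)$ is centered and has variance at least $c\sigma/n$. By (13), its fourth moment is at most $C(\sigma/n)^2$. Hölder's inequality gives $\mathbf EM^+\ge c\sqrt{\sigma/n}$. By the Paley–Zygmund inequality, $\Pr(M\ge4t)\ge c_2$ for $t=c_2\sqrt{\sigma/n}$, where $c_2>0$ does not depend on the starting level.

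Start from level $-t$. By (11) and (12),
$$\mathbf E\,\sigma|\mathcal Gr(-\ell)|\le C(t^2+\delta^2+1/n)\le C/n.$$
Hence $\sigma|\mathcal Gr(-\ell)|>t$ has probability at most $C/\sqrt{n\sigma}$. For large $C_2$, (6) gives $\sigma\psi(-\ell)\ge2t$ with probability at least $c_2/2$.

Outside the exceptional events of Lemmas 1 and 5, this contradicts (9). Indeed, $K_{-t}\subset K^N$ forces $K^N$ to contain the subgraph of the sweep, which leaves $K_t$. By (1), the exceptional probabilities are negligible. ∎

## V. Examples

One family shows both that the term $1/n$ is necessary and that transversality cannot be dropped.

**Example V.1.** Let $\mathcal W$ be radial, and let $z$ be as in Remark 1. For $\beta\in[0,1]$, let $f_\sigma$ be the time-$\sigma$ flow, with the input held constant, of
$$b(x,u)=\big(|x|^2-1-z+\beta+\beta u_1\big)x+(3+u_2)x^\perp,\qquad|u|\le1.$$
Take $\mathbb S=\{|x|\le2\}$ and any $\mathbb X,\mathcal X,\mathcal W$ allowed by Assumption 1. The dynamics away from $\mathbb S$ play no role. With $h=(|x|^2-1)/2$,
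$$H(x)=|x|\,(|x|-1)\,(|x|^2+|x|-z).$$
Since $|z|<1$, item 2 holds. On $\Gamma$, we have $\tau\cdot b\ge2$ and $B^T\nabla h=(\beta,0)$. Thus Assumption 1 holds for $\beta>0$, and only transversality fails at $\beta=0$.

Changing $u_2$ brings no benefit in the exact problem. On the random grid, it lets the algorithm choose whichever group of particles understates the risk.

**Proposition 3.** *There is $\beta_0>0$ such that Example V.1 has the following properties under (1), with constants that may depend on $\beta$.*

1. *If $0<\beta\le\beta_0$, then $\Pr(\mathcal E_N\ge c\delta)\ge c$. Consequently,*
$$\mathbf E\,\mathcal E_N\asymp(N\sigma^2)^{-1}+(N\sigma)^{-1/2}.$$
2. *If $\beta=0$, then $\Pr\big(\mathcal E_N\ge c(N\sigma^2)^{-1/2}\big)\ge c$.*

*Proof.* Let $u(a)=(-\sqrt{1-a^2},a)$ for $|a|\le a_0$, where $a_0\le1/4$ is a small constant. Let $\Theta^a$ be the threshold of Lemma 2 with the input frozen at $u(a)$. No minimization is involved, so its derivatives up to order three, including those in $a$, are bounded uniformly in $\beta$. The constants in the sweep estimates below are likewise independent of $a$ and $\beta$.

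*The exact boundary.* Rotational symmetry gives
$$\Theta^a(p;0,0)=\Theta^{-a}(p;0,0)=\Theta^0(p;0,0)+O(\beta a^2).\tag{14}$$
For $\beta>0$, the function $\bar\phi$ is constant by symmetry. The minimizing input is unique and invariant under $a\mapsto-a$, so it is $u(0)$. For $\beta=0$, every exact deletion iterate is rotation invariant, so the input is irrelevant to $K$. Lemmas 1–4 then apply to the system frozen at $u(0)$. In both cases, $\bar\phi$ is the constant solving the exact recursion for $\Theta^0$.

*A sweep with two inputs.* Fix $a\in(0,a_0]$ with $\beta a^2\le1/n\le\Delta$, where $\Delta=an^{-1/2}$. Run a sampled sweep from level $-t$, replacing $\Theta$ by
$$\max(\Theta^a,\Theta^{-a})=\tfrac12(\Theta^a+\Theta^{-a})+D,\qquad D=\tfrac12|\Theta^a-\Theta^{-a}|.$$
Both inputs are available to the algorithm, so the inner comparison with $K^N$ remains valid. Both advance $s$ by at least $3/2$, so we take $c_0=3/2$.

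Expanding the smooth average gives (4) with
$$q(s)=-\eta_s+r_s+D_s+O(\beta a^2),$$
where $J_s$ and $\eta_s$ are averages over the two inputs. The difference $\Theta^a-\Theta^{-a}$ vanishes when $a=0$ and, by (14), when $g=Z=0$. Hence $D_s\le Ca(\omega_s+\zeta_s)$.

For small $a_0$, the term $Ca\omega_s$ is absorbed in the proofs of (8) and (11). They give
$$\omega_s\le C(m+\tilde\zeta_s+\Delta),\qquad|r_s|\le C(m^2+\tilde\zeta_s^2+\Delta^2).$$
The noise estimates of Lemma 5 are unchanged. Equation (6) now yields
$$m\le t+Cm^2+Cam+Y+C\Delta+Ca\sigma\sum_i\tilde\zeta_i.$$
Absorbing the two terms in $m$, we obtain
$$\|m\|_{L^2}\le C(t+\delta+\Delta).\tag{15}$$

*The gain from choosing.* Fix $s$, and let $p,g$ be the current arguments of the sweep. Put $d_a=\Theta^a(p;g,0)$, and let $\kappa_a$ be the corresponding value of $\partial_dF$. Define
$$L(Z)=Z(d_a,u(a))/\kappa_a-Z(d_{-a},u(-a))/\kappa_{-a}.$$
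The bound on third derivatives gives
$$2D_s=|d_a-d_{-a}-L(Z_s)|+O(a\zeta_s^2),$$
where the error also covers truncation.

Condition on $\mathcal F_{s+3}$. Since $c_0=3/2$, this fixes $p$ and $g$. What remains random in $L(Z_s)$ is a centered Poisson integral $L'$ over $v<3$. Its integrand is
$$2a\big[-\partial_1\mathcal W(v-3,e+z)/\kappa+O(a+m+\omega_s)+o(1)\big]\big(1_{\{e>g(v)\}}-\epsilon\big),$$
supported in a bounded set. The leading term is not identically zero on $v<3$, and the errors are uniformly small when $a_0,t,\theta$ are small.

Thus $L'$ has conditional variance at least $ca^2/n$ and conditional fourth moment at most $Ca^4/n^2$. Hölder's inequality gives $\mathbf E(|L'|\mid\mathcal F_{s+3})\ge c\Delta$. Any centered variable $L'$ satisfies $\mathbf E|x-L'|\ge\frac12\mathbf E|L'|$ for every constant $x$. Therefore
$$\mathbf ED_s\ge c\Delta-Ca/n.$$

*Accumulation.* Use (6), the lower bound on $G$, the identity $\mathbf E\,\mathcal G\eta=0$, and (15). Since $\delta^2\le C/n$, there is a constant $c_3>0$ such that
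$$\mathbf E\,\sigma\psi(-\ell)\ge-t+c_3\Delta-C(1/n+t^2+\Delta^2).$$
Set $t=c_3\Delta/8$. There is a constant $A\ge1$ such that the right side is at least $4t$ whenever $\Delta\ge A/n$ and $n$ is large. By Cauchy–Schwarz and (15),
$$\Pr\big(\sigma\psi(-\ell)\ge2t\big)\ge c\,\Delta^2/(\Delta+\delta)^2.\tag{16}$$
As in Proposition 2, this event rules out (9), apart from the exceptional events of Lemmas 1 and 5.

For part 1, take $a=An^{-1/2}$ and $\beta_0=A^{-2}$, so that $\Delta=A/n$. If $n\sigma\le C_2$, then $\delta\le C\Delta$ and (16) gives the claim. If $n\sigma>C_2$, Proposition 2 gives it. The matching upper bound is Proposition 1.

For part 2, take $a=a_0$. Then $\Delta=a_0n^{-1/2}\ge c\delta$, and (16) applies again. ∎

**Corollary 1.** *Under Assumption 1 and for small $\sigma$, any $N\ge C\sigma^{-3}$ gives $\mathbf E\,\mathcal E_N\le\sigma$. Among sample sizes satisfying (1), this accuracy in Example V.1 requires $N\ge c\sigma^{-3}$ when $0<\beta\le\beta_0$, and $N\ge c\sigma^{-4}$ when $\beta=0$.*

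*Proof.* Compare the bounds of Propositions 1 and 3 with $\sigma$. ∎

## VI. Conclusion

For planar systems satisfying Assumption 1, and sample sizes satisfying (1), the particle deletion loop has worst-case error of exact order $(N\sigma^2)^{-1}+(N\sigma)^{-1/2}$. Motion along the boundary averages the first-order sampling errors. An input that can select among those errors at no cost destroys this gain.

The results concern the feasible set at a fixed violation level, not the value function. The term $(N\sigma^2)^{-1}$ is proved necessary for an example, not for every system. Higher dimensions, boundaries with corners or without circulation, and sampling densities that concentrate as $\sigma\to0$ are not covered.
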